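\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}{\sqrt{\kappa}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Limits of Lanczos restart recovery and of local $2$-norm error bounds for conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lanczos restart recovery turns a short window of Lanczos coefficients into lower and upper bounds for the 2-norm of the error. We prove limits on the accuracy of such bounds, in exact arithmetic, which hold for every hermitian positive definite matrix and every right hand side. Let the spectrum lie in $[a,\kappa a]$. Consider any bound for the conjugate gradient method that uses only the coefficients within $k$ steps of the current iterate and is valid for all spectra in $[a,4\kappa a]$. If the error decreases by at most a factor of two over $d+k$ steps, then at half or more of the first $d$ of these steps an upper bound is too large by a factor of order at least $(d/k)^{1/2}$, and a lower bound is too small by a factor of order at least $(d/k)^{3/2}/(1+\ln\kappa)$. Both exponents are optimal. For restart recovery itself the same holds for all Stieltjes functions, with at most one further logarithm for the lower bound. We also show that, for $k\le\sk$, stopping with the restart recovery upper bound costs $\frac14\sk\,\ln(\sk/k)+O(\sk)$ superfluous iterations in the worst case, and that no bound of the above kind does better.
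\end{abstract}

\section{Introduction}
This paper asks how close computable error bounds for Lanczos approximations can come to the true error. We start with a linear system
\[
Ax=b,\qquad \operatorname{spec}(A)\subset[a,\kappa a],\quad a>0,\ \kappa>1,
\]
with $A$ hermitian, solved by the conjugate gradient (CG) method \cite{HS52} with initial guess zero. Let $\eps_j$ be the 2-norm of the error of the $j$-th iterate. Arithmetic is exact throughout.

Frommer, Kahl, Lippert and Rittich \cite{FKLR13} enclose the error as $\ell_j\le\eps_j\le u_j$. Their bounds come from the Gauss and Gauss--Radau rules with $k$ nodes for a secondary Lanczos process, started at the current Lanczos vector. This process need not be run, because \emph{restart recovery} obtains it from the primary coefficients within $k$ steps of $j$. The technique also applies to rational functions with positive residues and nonpositive poles, and more generally to Stieltjes functions \cite{FS16}.

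In the experiments of \cite{FKLR13} the enclosure is tight when convergence is fast and wide when it is slow. One might attribute the wide enclosures to unfavorable matrices, or hope to make better use of the same coefficients. We show that neither favorable matrices nor better formulas can remove the effect.

Call a bound for the CG error \emph{$k$-local} if it is computed from the step lengths and residual norms within $k$ steps of the current iterate and is valid for all spectra in $[a,4\kappa a]$. For all $k$-local bounds $L_j\le\eps_j\le U_j$, \emph{every} system as above, and all $m\le N$ such that $\eps_{N+k+1}\ne0$, we prove
\begin{equation}\label{main:eq}
\sum_{j=0}^N\frac1{U_j^2}\le\frac{4(2k+1)}{\eps_{N+k+1}^2},\qquad
\sum_{j=m}^N L_j^{2/3}\le 9(k+1)\bigl((1+\ln\kappa)\,\eps_m\bigr)^{2/3}.
\end{equation}
While the error stays at one level, a local upper bound can therefore be tight only $O(k)$ times. During a stagnation phase of length $d$ it typically loses a factor of order at least $(d/k)^{1/2}$. A local lower bound loses at least $(d/k)^{3/2}$, up to the logarithm. Restart recovery attains both exponents on a model problem. For the restart recovery bounds we prove analogous inequalities for all Stieltjes functions, the first one with the best possible constant $2k-1$.

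We then convert the loss into iterations. For $k\le\sk$ and every Stieltjes function, the test $u_j\le\mathrm{tol}$ is passed at most
\[
\tfrac14\sk\,\ln(\sk/k)+5\sk
\]
steps after the error has reached the tolerance, unless the Lanczos process terminates first. For linear systems, no $k$-local upper bound achieves a smaller leading term. A simple bound which accumulates the whole history is late by less than $\sk$ steps. So restart recovery is worst case optimal among local stopping criteria up to $O(\sk)$, and the logarithm is the price of locality.

Earlier work is discussed in section~\ref{comp:sec}.

\section{Lanczos process and Lanczos approximations}\label{lanczos:sec}
Let $n$ be the number of steps after which the Lanczos process for $A$ and $b\neq0$ terminates. We number the Lanczos vectors from zero and alternate their signs, so that $v_0=b/\|b\|$ and
\[
Av_j=-\beta_jv_{j-1}+\alpha_jv_j-\beta_{j+1}v_{j+1},\qquad 0\le j\le n-1,
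\]
with $\beta_0=\beta_n=0$ and all other $\beta_j>0$. Let $T$ be the $n\times n$ tridiagonal matrix of this recurrence, $T_j$ its leading $j\times j$ block, and $e_0,e_1,\dots$ the unit vectors. All norms without subscript are 2-norms.

We consider Stieltjes functions
\[
f(t)=\int_{[0,\infty)}\frac{d\omega(s)}{t+s},
\]
where $\omega\neq0$ is a nonnegative measure for which the integral is finite for $t>0$. Let $p\le\infty$ be the number of points in the support of $\omega$. Finite $p$ gives the rational functions of \cite[Corollary~3.2]{FKLR13}, and a unit mass at $s=0$ gives the linear system.

The $j$-th Lanczos approximation is $x_j=\|b\|\,[v_0|\dots|v_{j-1}]f(T_j)e_0$, with $x_0=0$. The $j$-th CG residual for $(A+sI)x=b$ is $\rho_j(s)v_j$, where
\[
\rho_j(s)=\frac{\|b\|\,\beta_1\cdots\beta_j}{\det(T_j+sI)}>0 .
\]
Hence, as in \cite{FKLR13,FS16},
\[
\eps_j:=\|f(A)b-x_j\|=\|g_j(A)v_j\|,\qquad g_j(t)=\int\frac{\rho_j(s)}{t+s}\,d\omega(s).
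\]
The errors $\eps_j$ decrease with $j$ \cite{Fro09}. We put
\[
\varphi_j(s)=1/\rho_j(s),\qquad \Phi_j(s)=\sum_{i=0}^j\varphi_i(s)^2 .
\]
The residuals of all vectors in the $j$-th Krylov subspace are the affine combinations of the orthogonal vectors $\rho_i(s)v_i$, $i\le j$. So $\Phi_j(s)^{-1/2}$ is the minimal residual norm at step $j$.

\begin{lemma}\label{basic:lem}
\begin{itemize}
\item[(i)] For $s\ge s'\ge0$ the ratio $\rho_j(s)/\rho_j(s')$ is nonincreasing in $j$.
\item[(ii)] If $P$ is a real polynomial of degree at most $d$, $j+d\le n-1$ and $s\ge0$, then
\[
|P(-s)|\,\varphi_j(s)\le\|P(A)v_j\|\,\Bigl(\sum_{|i-j|\le d}\varphi_i(s)^2\Bigr)^{1/2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Cramer's rule $\rho_{j+1}(s)/\rho_j(s)=\beta_{j+1}e_j^T(T_{j+1}+sI)^{-1}e_j$, which decreases with $s$. This gives (i).

For (ii) let $\varphi=(\varphi_i(s))_{i=0}^{n-1}$. The three-term recurrence for the determinants shows that $(T+sI)\varphi$ is a multiple of $e_{n-1}$. Write $P(t)=P(-s)+(t+s)R(t)$. Since $\deg R\le d-1$, the last entry of $R(T)e_j$ vanishes, and therefore $\varphi^TP(T)e_j=P(-s)\varphi_j(s)$. The vector $P(T)e_j$ is supported on $|i-j|\le d$, so the Cauchy--Schwarz inequality gives (ii).
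\end{proof}

We now describe $T$ in terms of the CG iteration for $Ax=b$. With the step lengths $\gamma_j=\det T_j/\det T_{j+1}$, let
\[
\mu_j=\rho_j(0)^{-2},\qquad \Delta_j=\gamma_j\rho_j(0)^2,\qquad E_j=\sum_{i=j}^{n-1}\Delta_i .
\]
We call the pairs $(\mu_j,\Delta_j)$ the \emph{data} of the system. We also need the recurrence
\begin{equation}\label{GH:eq}
G_0=0,\qquad H_i=G_i+a\mu_i,\qquad G_{i+1}=\frac{H_i}{1-\Delta_iH_i}.
\end{equation}
The next lemma collects known facts, cf.\ \cite{HS52,Meu20,MT13,MT19}, in the form that we use.

\begin{lemma}\label{string:lem}
\begin{itemize}
\item[(i)] For $z=(\sqrt{\mu_i}\,y_i)_{i=0}^{n-1}$ and $y_n=0$ we have
\begin{equation}\label{form:eq}
z^TTz=\sum_{i=0}^{n-1}\frac{(y_i-y_{i+1})^2}{\Delta_i},\qquad
(T^{-1})_{il}=\sqrt{\mu_i\mu_l}\,E_{\max(i,l)} .
\end{equation}
For $f(t)=1/t$, the number $E_j$ is the squared $A$-norm of the error, and
\begin{equation}\label{err:eq}
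\eps_j^2=\sum_{i=0}^{n-1}\mu_iE_{\max(i,j)}^2 .
\end{equation}
\item[(ii)] Every finite sequence of positive pairs $(\mu_i,\Delta_i)$ is the data of a system, namely of $Tx=\mu_0^{-1/2}e_0$ with $T$ defined by \eqref{form:eq}. If $\Delta_iH_i<1$ for all $i$, then $\lambda_{\min}(T)>a$.
\item[(iii)] If $\lambda_{\min}(T)\ge a$, then $\Delta_iH_i<1$ for $i\le n-2$, and $a\Phi_j(0)\le H_j\le1/E_j$ for $j\le n-1$.
\end{itemize}
\end{lemma}
\begin{proof}
The root-free Cholesky factorization of $T$ has pivots $1/\gamma_i$ and subdiagonal entries $-\beta_{i+1}\gamma_i=-\sqrt{\mu_i/\mu_{i+1}}$. This is the first formula in \eqref{form:eq}, and inverting the bidiagonal factors gives the second. The error has coordinates $\rho_j(0)T^{-1}e_j$ in the Lanczos basis, which proves (i). Reading the factorization backwards gives the first claim in (ii).

Eliminating $y_0,y_1,\dots$ in turn from the quadratic form of $T-aI$ produces the pivots $1/\Delta_i-H_i$. This completes (ii). In (iii), strict interlacing makes the first $n-1$ pivots positive, and the last one is nonnegative. Thus $G_{i+1}\ge H_i$, which gives $H_j\ge a\Phi_j(0)$. Finally, $1/H_{n-1}\ge\Delta_{n-1}$ and $1/H_i=\Delta_i+1/G_{i+1}\ge\Delta_i+1/H_{i+1}$ give $1/H_j\ge E_j$.
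\end{proof}

For the linear system it follows that
\begin{equation}\label{chain:eq}
\eps_j^2\le\frac{E_j}a\le\frac1{aH_j}\le\frac1{a^2\Phi_j(0)} .
\end{equation}
We apply this to $A+sI$, with $a+s$ in place of $a$, and integrate. For every Stieltjes function we obtain
\begin{equation}\label{M:eq}
\eps_j\le M_j:=\int\frac{d\omega(s)}{(a+s)\,\Phi_j(s)^{1/2}} .
\end{equation}
The bound $M_j$ decreases with $j$. For finite $p$ it is updated at cost $O(p)$ per step, but it depends on all previous steps.

\section{A limit for Lanczos restart recovery}\label{restart:sec}
Fix $k\ge1$ and let $j+k\le n$. Let $\nu_j$ be the spectral measure of $v_j$, so that $\eps_j^2=\int g_j^2\,d\nu_j$. It has at least $k$ points of support. The numbers $\ell_j^2$ and $u_j^2$ are the values for this integral of the Gauss rule with $k$ nodes and of the Gauss--Radau rule with $k$ nodes, one of them fixed at $a$. They satisfy $\ell_j\le\eps_j\le u_j$ \cite{FKLR13,FS16}.

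Both rules have positive weights and nodes in $[a,\kappa a]$, and both are exact up to degree $2k-2$; see \cite{GM10}. They are determined by $a$ and the moments $e_j^TT^re_j$, $r\le2k-1$. These moments involve only the rows and columns $i$ of $T$ with $|i-j|<k$.

\begin{theorem}\label{radau:thm}
For every Stieltjes function and $N+k\le n$,
\[
\sum_{j=0}^N\frac1{u_j^2}\le\frac{2k-1}{M_{N+k-1}^2}\le\frac{2k-1}{\eps_{N+k-1}^2}.
\]
Moreover, $u_j\ge M_{j+k-1}$.
\end{theorem}
\begin{proof}
Let $P$ be the polynomial of degree $k-1$ with $P(a)=1$ which vanishes at the free Gauss--Radau nodes for $\nu_j$. Since the rule is exact for $P^2$, its weight at $a$ is $\|P(A)v_j\|^2$. The zeros of $P$ exceed $a$, so $P(-s)\ge1$ for $s\ge0$. We keep only the node $a$ and use Lemma~\ref{basic:lem}(ii):
\[
u_j\ge g_j(a)\,\|P(A)v_j\|\ge\int\xi_j(s)\,d\omega(s),\qquad
\xi_j(s)=\frac1{a+s}\Bigl(\sum_{|i-j|<k}\varphi_i(s)^2\Bigr)^{-1/2}.
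\]
This implies $u_j\ge M_{j+k-1}$. Each index $i$ belongs to at most $2k-1$ windows, so that
\[
\sum_{j=0}^N\xi_j(s)^{-2}\le(2k-1)(a+s)^2\,\Phi_{N+k-1}(s).
\]
The function $(\sum_j\xi_j^{-2})^{-1/2}$ is increasing, concave and homogeneous of degree one on the positive orthant. Hence (Minkowski's inequality with exponent $-2$)
\[
\Bigl(\sum_{j=0}^Nu_j^{-2}\Bigr)^{-1/2}\ge\int\Bigl(\sum_{j=0}^N\xi_j(s)^{-2}\Bigr)^{-1/2}d\omega(s)\ge\frac{M_{N+k-1}}{\sqrt{2k-1}} .
\]
The second inequality of the theorem is \eqref{M:eq}.
\end{proof}

The theorem applies in particular with $a=\lambda_{\min}(A)$. Exact knowledge of the smallest eigenvalue therefore does not lift the restriction.

\section{Limits for all local error bounds}\label{local:sec}
We next show that no other use of the window avoids this loss. Up to and including Theorem~\ref{local:thm} we take $f(t)=1/t$. Let
\[
I_j=\{i\ge0:|i-j|\le k\}.
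\]

\begin{definition}\label{local:def}
Fix $a$, $\kappa$ and $k$. A \emph{$k$-local upper bound} is a function of $j$ and of the data $(\mu_i,\Delta_i)$, $i\in I_j$, whose value $U_j$ satisfies $U_j\ge\eps_j$ for every system with spectrum in $[a,4\kappa a]$ and every $j\le n-k-1$. A \emph{$k$-local lower bound} is defined in the same way, with $0\le L_j\le\eps_j$.
\end{definition}

No continuity or computability is assumed. The factor $4$ means that the bound may also use an upper estimate for the spectrum, provided this estimate has some slack. By \eqref{form:eq},
\begin{equation}\label{entries:eq}
\alpha_i=\frac1{\mu_i}\Bigl(\frac1{\Delta_{i-1}}+\frac1{\Delta_i}\Bigr),\qquad
\beta_{i+1}=\frac1{\Delta_i\sqrt{\mu_i\mu_{i+1}}},
\end{equation}
where $1/\Delta_{-1}=0$. So $\ell_j$ and $u_j$ are $k$-local.

We continue to study a given system with spectrum in $[a,\kappa a]$. The idea is to cut out one window of its data and to complete this window to two other systems, one with a small and one with a large error.

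\begin{lemma}\label{cut:lem}
Let $j\le n-k-2$ and $h=\max(0,j-k)$. Let $\Gamma_j$ be the value which the recurrence \eqref{GH:eq} gives for $G_{j+k+1}$ when it is started with the value $0$ at index $h$. Then all $k$-local bounds satisfy
\[
L_j^2\le\sum_{i\in I_j}\mu_i\bigl(E_{\max(i,j)}-E_{j+k+1}\bigr)^2,\qquad
\frac1{U_j^2}\le4a\Gamma_j\le4a\,(G_{j+k+1}-G_h).
\]
\end{lemma}
\begin{proof}
The map $x\mapsto x/(1-\Delta x)$ has derivative at least one on $[0,1/\Delta)$. By Lemma~\ref{string:lem}(iii) and induction, the restarted recurrence stays below the original one by at least $G_h$. In particular it satisfies $\Delta_iH_i<1$ on $I_j$, and $\Gamma_j\le G_{j+k+1}-G_h$. Also $\Gamma_j\ge a\mu_{j+k}$.

Let $T'$ be the matrix belonging to the data with $i\in I_j$ alone. By \eqref{form:eq}, its inverse is a principal submatrix of $T_{j+k+1}^{-1}$. Since $j+k+1<n$, strict interlacing places the spectrum of $T'$ in $(a,\kappa a)$.

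Let $1/\kappa<\tau<1$, and let $T''$ belong to the same data followed by the pair
\[
\mu'=\Gamma_j/a,\qquad \Delta'=\tau/(2\Gamma_j).
\]
The last value of $H$ is then $2\Gamma_j<1/\Delta'$, so $\lambda_{\min}(T'')>a$ by Lemma~\ref{string:lem}(ii). To bound $\lambda_{\max}(T'')$, let $y'$ be the new variable in \eqref{form:eq}. Because $(y_{j+k}-y')^2\le2y_{j+k}^2+2y'^2$, the form of $T''$ is at most twice the form of $T'$ plus $(2/\Delta_{j+k}+1/\Delta')\,y'^2$. Here
\[
\frac1{\mu'\Delta_{j+k}}\le\frac1{\mu_{j+k}\Delta_{j+k}}\le\alpha_{j+k}\le\kappa a,\qquad
\frac1{\mu'\Delta'}=\frac{2a}\tau<2\kappa a .
\]
Hence the spectrum of $T''$ lies in $(a,4\kappa a)$.

It remains to move the window back to its position. In front of both data sequences we put, for $0\le i<h$, the pairs with $\mu_i=\eta^{h-i}$ and $\Delta_i=1/(\kappa a\mu_i)$. By \eqref{entries:eq}, the two resulting matrices tend to $\kappa aI\oplus T'$ and $\kappa aI\oplus T''$ as $\eta\to0$. For small $\eta$ we thus have two systems with spectrum in $[a,4\kappa a]$ which share the data on $I_j$ with the given system. The numbers $L_j$ and $U_j$ must bound their $j$-th errors too.

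By \eqref{err:eq}, the squared $j$-th error of the first system tends to the stated bound for $L_j^2$. That of the second system is at least $\mu'\Delta'^2=\tau^2/(4a\Gamma_j)$. Letting $\tau\to1$ completes the proof.
\end{proof}

\begin{theorem}\label{local:thm}
For every system with spectrum in $[a,\kappa a]$, all $k$-local bounds and $0\le m\le N\le n-k-2$, we have
\begin{align}
\sum_{j=0}^N U_j^{-2}&\le4(2k+1)\,\eps_{N+k+1}^{-2},\label{U:eq}\\
\sum_{j=m}^N L_j^{2/3}&\le2^{1/3}(k+1)\Bigl(\bigl(1+\ln(E_m/E_N)\bigr)\eps_m\Bigr)^{2/3},\label{L1:eq}\\
\sum_{j=m}^N L_j^{2/3}&\le9(k+1)\bigl((1+\ln\kappa)\,\eps_m\bigr)^{2/3}.\label{L2:eq}
\end{align}
\end{theorem}
\begin{proof}
We sum the bound for $U_j^{-2}$ from Lemma~\ref{cut:lem}. Each of the nonnegative increments $G_{i+1}-G_i$ is counted at most $2k+1$ times, so the sum is at most $4a(2k+1)G_{N+k+1}$. Now $G_{N+k+1}\le H_{N+k+1}$ and \eqref{chain:eq} give \eqref{U:eq}.

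For $m\le j\le N$ put
\[
t_j=1-\frac{E_{j+k+1}}{E_j},\qquad X_j^2=\sum_{i\in I_j}\mu_iE_{\max(i,m)}^2 .
\]
Since $E_i$ decreases, $E_{\max(i,j)}-E_{j+k+1}\le t_jE_{\max(i,j)}\le t_jE_{\max(i,m)}$. Lemma~\ref{cut:lem} thus gives $L_j\le t_jX_j$. By \eqref{err:eq} we have $\sum_jX_j^2\le(2k+1)\eps_m^2$. Using $t_j\le\ln(E_j/E_{j+k+1})$ for $j\le N-k-1$ and $t_j\le1$ for the remaining $j$, we get
\[
\sum_{j=m}^Nt_j\le(k+1)\bigl(1+\ln(E_m/E_N)\bigr).
\]
H\"older's inequality $\sum(t_jX_j)^{2/3}\le(\sum t_j)^{2/3}(\sum X_j^2)^{1/3}$ yields \eqref{L1:eq}.

To obtain \eqref{L2:eq}, split $\{m,\dots,N\}$ into the block on which $E_j>E_m/\kappa$ and the blocks on which
\[
e^{-r-1}E_m/\kappa<E_j\le e^{-r}E_m/\kappa,\qquad r=0,1,\dots
\]
On the block with number $r$ we have $\eps_j^2\le E_j/a\le e^{-r}\eps_m^2$, because $E_m\le\kappa a\,\eps_m^2$. Applying \eqref{L1:eq} to each nonempty block bounds the total by
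\[
(k+1)\,\eps_m^{2/3}\Bigl(2^{1/3}(1+\ln\kappa)^{2/3}+2\sum_{r\ge0}e^{-r/3}\Bigr).
\]
Since $2^{1/3}+2/(1-e^{-1/3})<9$, this proves \eqref{L2:eq}.
\end{proof}

For the Gauss bound of restart recovery, the last inequality carries over to matrix functions. The point is that shifts with comparable condition numbers act like a single pole.

\begin{theorem}\label{gauss:thm}
Let $f$ be a Stieltjes function, $\hat p=\min\{p,\lceil\log_2\kappa\rceil\}$ and $0\le m\le N\le n-k-2$. Then
\[
\sum_{j=m}^N\ell_j^{2/3}\le15(k+1)\bigl(\hat p\,(1+\ln\kappa)\,\eps_m\bigr)^{2/3}.
\]
\end{theorem}
\begin{proof}
The function $\kappa(s)=(\kappa a+s)/(a+s)$ decreases from $\kappa$ to $1$. Partition $[0,\infty)$ into the $\lceil\log_2\kappa\rceil$ intervals $S_r$ on which $2^{-r-1}\kappa<\kappa(s)\le2^{-r}\kappa$, and let $s_r$ be the left end point of $S_r$. At most $\hat p$ of these intervals carry mass, and we sum over those only. Let $g_{j,r}$ be the part of $g_j$ that comes from $S_r$, and put
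\[
c_{j,r}=\int_{S_r}\frac{\rho_j(s)}{\rho_j(s_r)}\,\frac{a+s_r}{a+s}\,d\omega(s).
\]
For $s\in S_r$, the quotient $(t+s_r)/(t+s)$ increases on $[a,\kappa a]$ by the factor $\kappa(s_r)/\kappa(s)\le2$. Hence
\[
c_{j,r}\frac{\rho_j(s_r)}{t+s_r}\le g_{j,r}(t)\le2c_{j,r}\frac{\rho_j(s_r)}{t+s_r},\qquad t\in[a,\kappa a].
\]
By Lemma~\ref{basic:lem}(i), $c_{j,r}\le c_{m,r}$ for $j\ge m$.

Let $\ell_{j,r}$ and $\eps_{j,r}$ be the Gauss bound and the error for the system $(A+s_rI)x=b$. The triangle inequality for the norm defined by the Gauss rule, and the positivity of the $g_{m,r}$, give
\[
\ell_j\le2\sum_rc_{m,r}\ell_{j,r},\qquad \sum_r(c_{m,r}\eps_{m,r})^2\le\eps_m^2 .
\]
We use the subadditivity of $x\mapsto x^{2/3}$ and apply \eqref{L2:eq} to each shifted system, noting $\kappa(s_r)\le\kappa$. This yields
\[
\sum_{j=m}^N\ell_j^{2/3}\le2^{2/3}\cdot9(k+1)(1+\ln\kappa)^{2/3}\sum_r(c_{m,r}\eps_{m,r})^{2/3}.
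\]
By H\"older's inequality the last sum is at most $(\hat p\,\eps_m)^{2/3}$.
\end{proof}

\begin{corollary}\label{plateau:cor}
There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $m+d+k\le n-1$ and $\eps_{m+d+k}\ge\eps_m/2$.
\begin{itemize}
\item[(i)] For a linear system and any $k$-local bounds, at least half of the indices $j=m,\dots,m+d-1$ satisfy both
\[
\frac{U_j}{\eps_j}\ge c\Bigl(\frac dk\Bigr)^{1/2}\quad\text{and}\quad
\frac{L_j}{\eps_j}\le C(1+\ln\kappa)\Bigl(\frac kd\Bigr)^{3/2}.
\]
\item[(ii)] For any Stieltjes function the same holds for $u_j$ and $\ell_j$, with $C\hat p$ in place of $C$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $N=m+d-1$. All errors involved lie between $\eps_m/2$ and $\eps_m$. By Theorem~\ref{local:thm}, the sums of $(\eps_j/U_j)^2$ and of $(L_j/\eps_j)^{2/3}$ over $m\le j\le N$ are $O(k)$ and $O(k(1+\ln\kappa)^{2/3})$, respectively. In each sum, at most $d/4$ terms exceed $4/d$ times the sum. This proves (i). Part (ii) follows in the same way from Theorems~\ref{radau:thm} and~\ref{gauss:thm}.
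\end{proof}

\section{Stopping criteria}\label{stop:sec}
A stopping criterion needs just one good value of the upper bound. We now show that restart recovery delivers such a value as early as any local bound can, in the worst case and up to $O(\sk)$ steps. Put
\[
q=e^{-\theta}=\frac{\sk-1}{\sk+1},\qquad d_0=\lceil\sk\,\rceil,
\]
and note that $2/\sk\le\theta\le2/(\sk-1)$.

We use two classical families of polynomials. The Chebyshev polynomial $C_d$ of degree $d$ for $[a,\kappa a]$, scaled to $C_d(0)=1$, is bounded by $1/\cosh(d\theta)$ on this interval. The Fej\'er polynomial
\[
F_d(t)=\frac{\sin^2(d\psi)}{d^2\sin^2\psi},\qquad t=\kappa a\sin^2\psi,
\]
has degree $d-1$ and satisfies $F_d(0)=1$ and
\begin{equation}\label{fejer:eq}
0\le F_d(t)\le\min\{1,\kappa a/(d^2t)\},\qquad 0<t\le\kappa a .
\end{equation}
All zeros of $C_d$ and $F_d$ are real and positive, so $C_d(-s)\ge1$ and $F_d(-s)\ge1$ for $s\ge0$.

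\begin{lemma}\label{delay:lem}
Let $f$ be a Stieltjes function.
\begin{itemize}
\item[(i)] If $d\ge0$ and $m'=m+d_0-1+d\le n-1$, then $M_{m'}\le\eps_m/\cosh(d\theta)$.
\item[(ii)] If $k\le\sk$ and $m+d_0+k\le n$, then there is a $j$ with $m<j\le m+d_0$ and $u_j\le3(\sk/k)^{1/2}M_m$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i) let $P=F_{d_0}C_d$. Lemma~\ref{basic:lem}(ii) gives $\Phi_{m'}(s)^{-1/2}\le\rho_m(s)\|P(A)v_m\|$, and so $M_{m'}\le g_m(a)\|P(A)v_m\|$. On $[a,\kappa a]$ we have $|P(t)|\le a/(t\cosh(d\theta))$ and $a\,g_m(a)\le t\,g_m(t)$. Hence $g_m(a)|P(t)|\le g_m(t)/\cosh(d\theta)$, which proves (i).

We prove (ii) in three steps.

\emph{Step 1: a bound for $u_j$.} Write $g_j=Q+R$ with
\[
R(t)=\int\frac{F_k(t)}{F_k(-s)}\,\frac{\rho_j(s)}{t+s}\,d\omega(s).
\]
Then $Q$ is a polynomial of degree at most $k-2$ (zero if $k=1$). On $[a,\kappa a]$ we have $0\le Q\le g_j$ and $0\le R\le g_j(a)F_k$. The Gauss--Radau rule is exact for $Q^2$ and $F_k^2$, so the triangle inequality for its norm gives
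\begin{equation}\label{step1:eq}
u_j\le\eps_j+g_j(a)\,\|F_k(A)v_j\| .
\end{equation}

\emph{Step 2: choice of $j$.} Write $\Phi_i$ for $\Phi_i(0)$, and let $N$ be the first index with $\Phi_N\ge2\Phi_m$. Multiplying the $m$-th minimal residual by $C_{d_0}(A)$ shows that $\Phi_{m+d_0}\ge\cosh^2(2)\,\Phi_m$. So $N$ exists and $N\le m+d_0$.

Let $B$ be the principal submatrix of $T^{-1}$ for the index set $S=\{m+1,\dots,N-1\}$. By \eqref{form:eq}, $B$ is the Gram matrix of the functions $\sqrt{\mu_i}\,\mathbf 1_{[0,E_i]}$, $i\in S$, in $L^2(0,E_m)$. Divide $(0,E_m)$ into $r$ equal intervals, and split each of these functions into its orthogonal projection onto the corresponding step functions and a remainder. The $i$-th remainder has squared norm at most $\mu_iE_m/(4r)$. Thus $B=B_1+B_2$ with both terms positive semidefinite, $\operatorname{rank}B_1\le r$, and
\[
\tr B_2\le\frac{E_m}{4r}\sum_{i\in S}\mu_i\le\frac{E_m\Phi_m}{4r}\le\frac1{4ar},
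\]
by the choice of $N$ and Lemma~\ref{string:lem}(iii).

The sum $\sum_{i\in S}\|F_k(T)e_i\|^2$ is unchanged if we replace the $e_i$ by another orthonormal basis of their span. We take at most $r$ vectors from the range of $B_1$ and the others from its kernel. For the former we use $F_k^2\le1$, and for the latter $F_k(t)^2\le\kappa a/(k^2t)$. Adding the index $N$ and choosing $r=\lceil\sk/(2k)\rceil$, we obtain
\[
\sum_{i=m+1}^N\|F_k(A)v_i\|^2\le1+r+\frac{\kappa}{4k^2r}\le2+\frac{\sk}k\le\frac{3\sk}k .
\]
This also holds if $S$ is empty. Since $\sum_{i=m+1}^N\mu_i\ge\Phi_m$, some $j$ with $m<j\le N$ satisfies
\begin{equation}\label{step2:eq}
\rho_j(0)\,\|F_k(A)v_j\|\le(3\sk/k)^{1/2}\,\Phi_m^{-1/2}.
\end{equation}

\emph{Step 3: this $j$ serves all shifts.} For $i\le m$, Lemma~\ref{basic:lem}(i) gives $\varphi_i(s)\,\rho_j(s)/\rho_j(0)\le\varphi_i(0)$. Summing squares, we get $\rho_j(s)\le\rho_j(0)\,(\Phi_m/\Phi_m(s))^{1/2}$, and hence $g_j(a)\le\rho_j(0)\,\Phi_m^{1/2}M_m$. We insert this, \eqref{step2:eq} and $\eps_j\le M_m$ into \eqref{step1:eq}. The claim follows because $1+\sqrt3<3$.
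\end{proof}

The matching lower bound comes from the \emph{model problem} with data
\begin{equation}\label{model:eq}
\mu_i=q^{-2i},\qquad\Delta_i=\gamma q^{2i},\qquad\gamma=(1-q)^2/a,\qquad 0\le i\le n-1 .
\end{equation}
Its matrix is $T=\gamma^{-1}(I-qZ)(I-qZ)^T$, with $Z$ the lower shift matrix. The singular values of $I-qZ$ lie in $[1-q,1+q]$, so the spectrum of $T$ lies in $[a,\kappa a]$. Apart from its first diagonal entry, $T$ is a scaled and shifted one-dimensional discrete Laplacian.

\begin{theorem}\label{delay:thm}
Let $1\le k\le\sk$ and $D=\lfloor\frac14\sk\,\ln(\sk/k)+5\sk\rfloor$.
\begin{itemize}
\item[(i)] For every Stieltjes function, every $A$ with spectrum in $[a,\kappa a]$, every $b$ and every $m\le n-D-k$, there is a $j\le m+D$ with $u_j\le\eps_m$.
\item[(ii)] For the linear system \eqref{model:eq} and any $k$-local upper bound, $U_j\le\eps_m$ with $j\le n-k-2$ implies
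\[
j-m\ge\frac{\sk-1}4\,\ln\frac{\sk}{8k+4}-k-\frac12 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
For (i) take $d=\lceil\frac12\sk\,\ln(6(\sk/k)^{1/2})\rceil$, so that $\cosh(d\theta)\ge3(\sk/k)^{1/2}$. Apply part (i) of Lemma~\ref{delay:lem}, and then part (ii) at the index $m'$. This gives a $j$ with $u_j\le\eps_m$ and
\[
j-m\le2d_0-1+d\le\tfrac14\sk\,\ln(\sk/k)+\bigl(2+\tfrac12\ln6\bigr)\sk+2 .
\]
Hence $2d_0-1+d\le D$, which also verifies the index conditions of the lemma.

For the data \eqref{model:eq}, induction in \eqref{GH:eq} gives
\[
G_i=\frac{a\,i\,q^{1-2i}}{1+(1-q)i},\qquad H_i=\frac{a\,(i+1)\,q^{-2i}}{1+(1-q)i}.
\]
The data are geometric, so $\Gamma_j=q^{-2h}G_{j+k+1-h}\le a(2k+1)q^{-2j-2k-1}$. By Lemma~\ref{cut:lem},
\[
U_j^2\ge\frac{q^{2j+2k+1}}{a^2(8k+4)} .
\]
On the other hand, \eqref{err:eq} and $E_i\le\gamma q^{2i}/(1-q^2)$ give
\[
\eps_m^2\le\frac{\gamma^2(1+q^2)}{(1-q^2)^3}\,q^{2m}\le\frac{q^{2m}}{a^2\sk}.
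\]
Thus $U_j\le\eps_m$ implies $(2(j-m+k)+1)\,\theta\ge\ln(\sk/(8k+4))$. If this logarithm is nonnegative, the claim follows from $\theta\le2/(\sk-1)$. Otherwise it follows from $j\ge m$, which holds because the errors \eqref{err:eq} decrease strictly.
\end{proof}

If $m>n-D-k$, the Lanczos process ends with the exact result within $D+k$ further steps. The look-ahead of $k$ steps is itself $O(\sk)$. So the worst case number of superfluous iterations is
\[
\tfrac14\sk\,\ln(\sk/k)+O(\sk),\qquad\text{uniformly in }1\le k\le\sk,
\]
both for restart recovery and for the best $k$-local criterion for linear systems. For fixed $k$ the leading term is $\frac18\sk\,\ln\kappa$. In contrast, Lemma~\ref{delay:lem}(i) with $d=0$ shows that the test $M_j\le\mathrm{tol}$ is late by less than $\sk$ steps.

\section{Comparison with existing results}\label{comp:sec}
Error bounds by quadrature are developed in the book of Golub and Meurant \cite{GM10}. The secondary process is due to \cite{FKLR13}, and Frommer and Schweitzer \cite{FS16} extend it to Stieltjes functions; the survey \cite{BFG26} describes the present state. These works establish that the bounds are valid. We are not aware of earlier limits on their accuracy which hold for every matrix, or of a determination of their worst case cost in iterations.

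For linear systems, Estrin, Orban and Saunders \cite{EOS19} give 2-norm upper bounds which use all previous coefficients. Hallman \cite{Hal20} gives bounds that are the best possible for one iterate, given all these coefficients and $a$. His result is the closest in spirit to Lemma~\ref{cut:lem}, since sharpness is likewise a statement about all problems compatible with the observed data. Our results concern a moving window, and they compare the bounds with the actual errors along a whole run. The new ingredient is that the quantities which control the individual windows can be summed.

The numbers $1/H_j$ are the Gauss--Radau bounds for the squared $A$-norm of the error, and \eqref{GH:eq} is a form of the update of Meurant and Tich\'y \cite{MT13}. The inequality $E_j\le1/(a\Phi_j(0))$ behind \eqref{M:eq} is their simple upper bound \cite[Theorem~1]{MT19}. In \cite{MT23} they explain why the Gauss--Radau bound deteriorates once the smallest Ritz value approximates $\lambda_{\min}$ better than $a$ does. The loss in Corollary~\ref{plateau:cor} has a different cause, as it requires no assumption on the Ritz values or on the quality of $a$. For the $A$-norm, Meurant, Pape\v z and Tich\'y \cite{MPT21} adapt the look-ahead heuristically. For the 2-norm, Corollary~\ref{plateau:cor} shows that a local bound cannot stay accurate unless its window grows with the length of the stagnation phase.

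The 2-norm estimate of Strako\v s and Tich\'y \cite{ST02} involves the norms of the search directions. These depend on the whole history, so that estimate is not local in our sense. The results of \cite{CGMM22} reduce the error for general functions to that of a linear system, and \cite{CP26} studies the near-optimality of the Lanczos iterate itself. Neither concerns the accuracy attainable from a window.

Formula \eqref{form:eq} is the classical description of a Jacobi matrix as a string with beads \cite{GK02}. That its data can be prescribed freely goes back to \cite{HS52}; see also \cite{Meu20}. Step~2 in the proof of Lemma~\ref{delay:lem} is a discrete version of the classical estimate of the number of small eigenvalues of a string in terms of its mass and length.

\section{Examples}\label{ex:sec}
Three linear systems, all treated in closed form, show that the inequalities of sections~\ref{restart:sec} and~\ref{local:sec} leave little room.

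Our first example shows that the constant $2k-1$ in Theorem~\ref{radau:thm} is optimal. Take $\mu_i=1$ for all $i$, $\Delta_i=1$ for $i\le n-2$, $\Delta_{n-1}=X$, and $a=\lambda_{\min}(T)$. As $X\to\infty$, \eqref{form:eq} and \eqref{err:eq} give $anX\to1$ and $a^2\eps_j^2\to1/n$. For $k\le j\le n-k-1$, the Gauss--Radau rule for $\nu_j$ tends to that for the arcsine measure on $[0,4]$, whose weight at $0$ is $1/(2k-1)$. Hence $a^2u_j^2\to1/(2k-1)$. With $N=n-k$ we obtain
\[
\liminf_{X\to\infty}\ \eps_{N+k-1}^2\sum_{j=0}^Nu_j^{-2}\ge(2k-1)\,\frac{n-2k}n ,
\]
and $n$ may be arbitrarily large.

The second example is the model problem.

\begin{proposition}\label{model:prop}
Let $k'=k-\frac12$. For the system \eqref{model:eq}, as $j\to\infty$ and $n-j\to\infty$, the quotient $\eps_j/q^j$ has a positive limit, and
\[
\frac{\ell_j^2}{\eps_j^2}\to\tanh(k\theta)-\frac{k\tanh\theta}{\cosh^2(k\theta)},\qquad
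\frac{u_j^2}{\eps_j^2}\to\coth(k'\theta)+\frac{k'\tanh\theta}{\sinh^2(k'\theta)} .
\]
\end{proposition}
\begin{proof}
Away from its first row, $T$ is Toeplitz with entries $(\kappa+1)a/2$ and $-(\kappa-1)a/4$. So each moment of $\nu_j$ eventually equals that of the arcsine measure $\nu$ on $[a,\kappa a]$. The two rules become those for $\nu$. Since $\rho_j(0)=q^j$, the Weierstrass theorem gives $\eps_j^2/q^{2j}\to\int t^{-2}d\nu$.

Write $t+s=\delta(\cosh\zeta-\cos\psi)$ with $\delta=(\kappa-1)a/2$ and $\delta\cosh\zeta=(\kappa+1)a/2+s$. The Gauss rule averages over the angles $\psi=(2i-1)\pi/(2k)$, $1\le i\le k$. The Gauss--Radau rule averages over $\psi=2\pi i/(2k-1)$, $0\le i\le2k-2$. For the integrand $1/(t+s)$, the integral and the two rules therefore have the values
\[
\frac1{\delta\sinh\zeta},\qquad\frac{\tanh(k\zeta)}{\delta\sinh\zeta},\qquad\frac{\coth(k'\zeta)}{\delta\sinh\zeta}.
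\]
Differentiating with respect to $s$ at $s=0$, where $\zeta=\theta$, gives the result.
\end{proof}

As $k\theta\to0$, the two limits are asymptotic to
\[
\frac{(2k^3+k)\,\theta^3}3\qquad\text{and}\qquad\frac4{(2k-1)\,\theta}.
\]
The error halves over a number $d$ of steps which is of order $1/\theta$, and over these steps $E_j$ changes by a bounded factor. Thus $\ell_j/\eps_j$ is of order $(k/d)^{3/2}$ and $u_j/\eps_j$ is of order $(d/k)^{1/2}$. Restart recovery attains \eqref{U:eq} and \eqref{L1:eq} up to absolute constants, and neither exponent in Corollary~\ref{plateau:cor} can be increased.

It was observed in \cite[section~6]{FKLR13}, and left unexplained, that the lower bound tends to be the closer one for better conditioned systems, whereas the upper bound was closer for the ill conditioned test matrix. For the model problem, Proposition~\ref{model:prop} accounts for this reversal. For small $k\theta$, the exponents $3/2$ and $1/2$ make the upper bound closer on a logarithmic scale. For fixed $\kappa$ and $k\to\infty$, the deviation of the first limit from $1$ is asymptotically $q$ times that of the second, so the lower bound is closer. We do not claim such a rule for general matrices.

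The last example shows that the logarithm in \eqref{L2:eq} is necessary. Take $k=1$, $\mu_i=4^i$ and $E_i=2^{-i}$ for $0\le i\le n-1$. Then $\eps_0=\sqrt n$, and $\ell_j=\rho_j(0)/\alpha_j=1/3$ for $1\le j\le n-2$. Since $\tr T\le5$ and $\tr T^{-1}\le2^n$, we may take $a=2^{-n}$ and $\kappa=5\cdot2^n$. Therefore $(\sum_{j=1}^{n-3}\ell_j^{2/3})^{3/2}=(n-3)^{3/2}/3$ is of order $\eps_0\ln\kappa$.

\section{Conclusions}
On every positive definite system, local bounds for the 2-norm of the CG error are inaccurate at half or more of the steps of a long stagnation phase. They lose at least the powers $1/2$ and $3/2$ of the ratio between the length of the phase and the length of the window, the latter up to a logarithm. Restart recovery obeys corresponding limits for all Stieltjes functions. As a stopping criterion with $k\le\sk$, it has the optimal leading term among local criteria. A substantial gain therefore requires a longer window or a quantity, such as $\Phi_j$, which carries information across windows.

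For several poles we have analyzed only the restart recovery bounds, since the shifted residual norms at one step can reveal information on the whole history. We do not know whether the factor $4$ in \eqref{U:eq} or the factor $\hat p$ in Theorem~\ref{gauss:thm} is needed. Rounding errors were not considered.

\end{document}
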